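# A NOTE ON THE GROWTH ESTIMATE FOR TIHONOV APPROXIMANTS OF MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a monotone hemicontinuous complementarity problem on the nonnegative orthant, Subramanian bounded the distance between two Tihonov approximants in terms of their norms. We give a short proof of this theorem from the definitions. The bound is one chain of inequalities, ending in an identity of Crandall and Pazy. The existence of the approximants, for which the original proof quotes a theorem on coercive operators, is proved by induction on the dimension. No fixed point, minimax or separation theorem is used.

AMS(MOS) Classification: 90C33, 47H05

Keywords: Complementarity, monotone operators, Tihonov regularization, least norm solution.

## SIGNIFICANCE AND EXPLANATION

Adding a positive multiple of the identity to a monotone hemicontinuous operator makes its complementarity problem uniquely solvable. This note derives that fact, and a sharp estimate of how the solution moves with the multiple, from two observations. Nonnegative vectors have a nonnegative inner product, and an increasing function of one variable changes sign at most once.

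## 1. Introduction

Let $F:\Re^d_+\to\Re^d$. A solution of the *complementarity problem* $NLCP(F)$ is a vector $x\ge0$ with $F(x)\ge0$ and $\langle F(x),x\rangle=0$. The affine case $F(x)=Mx+q$ is written $LCP(M,q)$. Suppose that

$$\langle F(y)-F(x),\,y-x\rangle\ \ge\ \varepsilon\|y-x\|^2\qquad\forall\,x,y\ge0 .$$

Then $F$ is called *monotone* if $\varepsilon=0$, and *strongly monotone with modulus* $\varepsilon$ if $\varepsilon>0$. Put $F_\varepsilon=F+\varepsilon I$. For $\varepsilon>0$ this is the *Tihonov regularization* of $F$, and a solution of $NLCP(F_\varepsilon)$ is an *approximant*.

The principal result of [Subramanian, 1985, Theorem 3.1] says that, for $F$ monotone and hemicontinuous and $a>b>0$, the unique approximants $x(a)$ and $x(b)$ satisfy

$$\|x(b)-x(a)\|^2\ \le\ \frac{a-b}{a+b}\,\bigl\{\|x(b)\|^2-\|x(a)\|^2\bigr\}.$$

The proof there has three stages. It quotes an existence theorem for coercive operators from [Auslender, 1976], converts the complementarity problems into variational inequalities, and reaches the bound through an intermediate estimate of $\langle x(a),x(b)-x(a)\rangle$.

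The shortest treatment of the last stage known to us is an identity of [Crandall & Pazy, 1969], which we adopt. For convex minimization, [Shehu, 2026, Lemma 2.2] obtains the same bound by adding two strong convexity inequalities, an argument that needs an objective function. Existence is classical [Hartman & Stampacchia, 1966], [Karamardian, 1969]. The usual proofs solve the problem on compact sets by a fixed point or minimax theorem and then remove the truncation by coercivity. The simpler proof by contraction needs a Lipschitz condition. An elementary proof for monotone variational inequalities on compact sets is given in [Crouzeix, 2016].

Here the bound is read directly from the complementarity conditions, and existence is reduced to locating the sign change of an increasing real function. If existence is taken for granted, our gain over the Crandall–Pazy computation is small, since we only omit the conversion to variational inequalities. The main simplification is in the complete proof, which needs no quoted theorem, no truncation and no compactness argument. The convergence corollary and the application to $LCP(M,q)$ are also recovered.

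The norm is Euclidean and vector inequalities are componentwise. We write $e_i$ for the $i$th unit vector, $w_+$ for the positive part of $w$, and $\overline S(F)$ for the solution set of $NLCP(F)$.

## 2. Solvability of NLCP(F)

This section shows that the approximants are well defined. The computation in Theorem 3.1 can be read without it.

**2.1 Definition.** *An operator $G:\Re^d_+\to\Re^d$ is hemicontinuous if $\lambda\mapsto\langle G(x+\lambda(z-x)),\,z-x\rangle$ is continuous on $[0,1]$ whenever $x,z\ge0$.*

The following device is due to [Minty, 1962].

**2.2 Proposition.** *Let $G$ be hemicontinuous and $x\ge0$. If $\langle G(z),z-x\rangle\ge0$ for all $z\ge0$, then $x$ solves $NLCP(G)$.*

**Proof**

Replace $z$ by $x+\lambda(z-x)$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $\langle G(x),z-x\rangle\ge0$ for all $z\ge0$. The choices $z=x+e_i$ give $G(x)\ge0$, and $z=0$ then gives $\langle G(x),x\rangle=0$. ∎

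**2.3 Theorem.** *If $G:\Re^d_+\to\Re^d$ is hemicontinuous and strongly monotone with modulus $\varepsilon>0$, then $NLCP(G)$ has a solution.*

**Proof**

We use induction on $d$, the case $d=0$ being trivial. Freeze the last variable at $t\ge0$. As a function of the other variables, $(G_1,\dots,G_{d-1})$ satisfies both hypotheses. Hence there is a point $p(t)\ge0$, with last coordinate $t$, such that $G_i(p(t))\ge0$ and $p_i(t)G_i(p(t))=0$ for $i<d$. Writing $h(t)=G_d(p(t))$, we get

$$\langle G(p(t)),\,z-p(t)\rangle\ \ge\ h(t)(z_d-t)\qquad\forall\,z\ge0. \tag{2.4}$$

Put $z=p(s)$, and add the same inequality with $s$ and $t$ exchanged. By strong monotonicity,

$$(h(t)-h(s))(t-s)\ \ge\ \varepsilon\|p(t)-p(s)\|^2\ \ge\ \varepsilon(t-s)^2. \tag{2.5}$$

So $h$ increases to $+\infty$. In particular $h$ is bounded on each interval $[0,T]$, and (2.5) shows that $p$ is continuous. Let $\tau=\inf\{t\ge0:h(t)\ge0\}$, so that $h(t)(t-\tau)\ge0$ for all $t\ge0$.

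Given $z\ge0$, take $t=\tau+\lambda(z_d-\tau)$ with $0<\lambda<1$. By monotonicity and (2.4),

$$\langle G(z),\,z-p(t)\rangle\ \ge\ h(t)(z_d-t)\ =\ \frac{1-\lambda}{\lambda}\,h(t)(t-\tau)\ \ge\ 0 .$$

Letting $\lambda\downarrow0$ gives $\langle G(z),z-p(\tau)\rangle\ge0$. By Proposition 2.2, $p(\tau)$ is a solution. ∎

**Remark**

Induction on the number of variables is an old technique in complementarity theory, and we claim no priority for it. We know [Crouzeix, 2016] only from its abstract, and have not compared its method with the one above.

## 3. Growth of approximants

**3.1 Theorem.** *Let $F:\Re^d_+\to\Re^d$ be monotone and hemicontinuous. Then $NLCP(F_\varepsilon)$ has exactly one solution $x(\varepsilon)$ for each $\varepsilon>0$. Moreover, if $a>0$, $0\le b\le a$, $x$ solves $NLCP(F_a)$ and $y$ solves $NLCP(F_b)$, then*

$$\|y-x\|^2\ \le\ \frac{a-b}{a+b}\,\bigl\{\|y\|^2-\|x\|^2\bigr\}. \tag{3.2}$$

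**Proof**

Using in turn nonnegativity, complementarity and monotonicity,

$$
\begin{aligned}
0\ &\ge\ -2\langle F_b(y),x\rangle-2\langle F_a(x),y\rangle\\
&=\ 2\langle F_b(y)-F_a(x),\,y-x\rangle\\
&\ge\ 2\langle by-ax,\,y-x\rangle\\
&=\ (a+b)\|y-x\|^2-(a-b)\bigl\{\|y\|^2-\|x\|^2\bigr\},
\end{aligned}
$$

where the last step holds because $2(by-ax)=(a+b)(y-x)-(a-b)(y+x)$. This is (3.2), and the case $a=b$ gives uniqueness. Existence is Theorem 2.3 with $G=F_\varepsilon$. ∎

**Remark**

Subramanian's statement is the case $a=\varepsilon_n$, $b=\varepsilon_m$, where $\varepsilon_n\downarrow0$ and $m>n$. Its hypothesis $F(0)\ngeq0$ is not needed. The last equality in the chain is the Crandall–Pazy identity. The constant in (3.2) cannot be lowered for any $a>b>0$: with $d=1$ and $F\equiv-1$ we have $x(\varepsilon)=1/\varepsilon$, and equality holds.

Because $b=0$ is allowed, the same inequality also compares approximants with exact solutions. This shortens the proof of [Subramanian, 1985, Corollary 3.5].

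**3.3 Corollary.** *Let $F$ be as in Theorem 3.1, let $\varepsilon_n>0$ decrease strictly to $0$, and put $x_n=x(\varepsilon_n)$. Then, for $m>n$,*

a) *$\|x_m\|\ge\|x_n\|$, strictly if $F(0)\ngeq0$;*

b) *$\varepsilon_m\|x_m\|\le\varepsilon_n\|x_n\|$.*

*Furthermore,*

c) *$\{x_n\}$ is bounded if and only if $\overline S(F)\ne\emptyset$, and it then converges to the unique element of least norm in $\overline S(F)$.*

**Proof**

Write $a=\varepsilon_n$, $b=\varepsilon_m$, $r=\|x_n\|$ and $s=\|x_m\|$. By (3.2), $s\ge r$, and $s=r$ forces $x_m=x_n$. In that case, subtracting the two complementarity equations gives $(a-b)r^2=0$, so $x_n=0$ and $F(0)\ge0$. This proves (a).

Part (b) is clear if $s=r$. Otherwise insert $\|x_m-x_n\|\ge s-r$ in (3.2) and cancel $s-r$. The result is $(a+b)(s-r)\le(a-b)(s+r)$, that is, $bs\le ar$.

For (c), let $y\in\overline S(F)$. With $b=0$, (3.2) reads

$$\|y-x_n\|^2+\|x_n\|^2\ \le\ \|y\|^2, \tag{3.4}$$

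so $\{x_n\}$ is bounded. Conversely, suppose $\{x_n\}$ is bounded. The norms converge by (a), so by (3.2) the sequence is Cauchy, with a limit $\xi\ge0$. For $z\ge0$,

$$\langle F_{\varepsilon_n}(z),z-x_n\rangle\ \ge\ \langle F_{\varepsilon_n}(x_n),z-x_n\rangle\ =\ \langle F_{\varepsilon_n}(x_n),z\rangle\ \ge\ 0 .$$

In the limit $\langle F(z),z-\xi\rangle\ge0$, so $\xi\in\overline S(F)$ by Proposition 2.2. Passing to the limit in (3.4) shows that $\|\xi\|<\|y\|$ for every other solution $y$. ∎

**Remark**

As Subramanian notes, (a) and (c) have earlier counterparts in the theory of Yosida approximations; see [Brézis, 1973].

## 4. Application to the linear problem

The next result contains [Subramanian, 1985, Theorem 4.1]. The argument is essentially the one given there, but by (3.4) it requires a bound on just one solution.

**4.1 Theorem.** *Let $M$ be positive semidefinite, and suppose $LCP(M,q)$ has a solution of norm at most $K$, where $K\ge1$. Let $\delta>0$ and $0<\varepsilon<\delta/K^2$. Then the solution $x$ of $LCP(M+\varepsilon I,q)$ and the vector $w=Mx+q$ satisfy*

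$$x\ge0,\qquad\|w-w_+\|<\delta,\qquad|\langle x,w\rangle|<\delta .$$

**Proof**

By (3.4), $\|x\|\le K$. Since $w\ge-\varepsilon x$, we have $\|w-w_+\|\le\varepsilon\|x\|\le\varepsilon K<\delta$. Since $\langle x,w+\varepsilon x\rangle=0$, we have $|\langle x,w\rangle|=\varepsilon\|x\|^2\le\varepsilon K^2<\delta$. ∎
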